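\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\sS}{\mathsf S}
\newcommand{\fP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kyle's Model with Privately Known Liquidity, News and Horizon}
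\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time Kyle model with a risk-neutral insider who knows from the start the value of the asset, the date of its announcement, the future volatility of noise trading and all future public news. Their joint law is arbitrary, provided that the value has finite variance and the expected total volume is finite. We prove that an equilibrium with an absolutely continuous, possibly randomized, strategy exists whenever the set of news dates, measured in volume time, is finite or, more generally, has upper box dimension below $1/2$. The number $1/2$ cannot be increased: above it there are models with a bounded value and no equilibrium with a bounded pricing rule and an absolutely continuous strategy. The pricing rule is the derivative of a random convex supersolution of the backward heat equation. In equilibrium the price does not jump at any news date, and Kyle's Lambda is a supermartingale, whereas it drifts upward in the known models where future liquidity surprises the insider.
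\end{abstract}

\maketitle

\section{Introduction}

In the model of Kyle \cite{kyle}, an insider who knows the liquidation value $v$ of an asset hides his orders among those of noise traders. A competitive market maker sees the sum $Y$ of all orders and quotes the conditional expectation $P$ of $v$. The ratio $\lambda=dP/dY$, known as Kyle's Lambda, measures the illiquidity that the insider causes. Its size depends on how much noise trading will take place before $v$ is announced.

Most of the theory assumes that the insider knows no more about this last quantity than the market maker does, and that it is unrelated to $v$. Both assumptions are restrictive. Someone who knows the terms of a takeover usually knows its date, and may know of the filings, placements or forced sales that will move volume in the meantime. The timing and the volume may also say a good deal about the value. This paper solves the model in which all of this information is private.

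\subsection{Literature review}
Back \cite{back} treats a general law of $v$, with constant noise volatility and a fixed horizon. His pricing rule solves the heat equation, and its terminal condition is an optimal transport map \cite{bcel}. Collin-Dufresne and Fos \cite{cdf} introduce stochastic noise volatility for Gaussian $v$. Ekren, Mostowski and \v Zitkovi\'c \cite{emz}, whose paper is our starting point, remove the Gaussian assumption. Ekren, Nikitopoulos and Vy \cite{env} treat several Gaussian assets under a martingale condition on a dual optimizer. In these three papers $v$ is independent of liquidity, and both agents learn about liquidity at the same time. In \cite{cdf,emz} Kyle's Lambda drifts upward.

Random announcement dates that surprise the insider and are independent of $v$ appear in \cite{bb,cs,cetin}. The last of these papers closes by asking what happens without independence. Campi and \c Cetin \cite{cc} construct an equilibrium in which the insider knows a default time, distributed as the passage time of a Brownian motion through a fixed level. Corcuera, Di Nunno, Farkas and \O ksendal \cite{cdfo} and Corcuera and Di Nunno \cite{cd} characterize equilibria, within given classes of pricing rules, when the insider knows the release date. They show that the price then reaches the value by that date. We know of no existence theorem for a general joint law of the value and a privately known date, even with constant volatility and no other news.

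\subsection{Our contributions}
We let the value, the horizon and the noise volatility be arbitrary nonanticipative functionals of a news process. The market maker watches this process in real time, and the insider knows its whole path. Theorem \ref{thm:main} gives an equilibrium under two moment conditions and one condition on the dates of the news: in volume time, they must form a set of upper box dimension less than $1/2$. Finitely many random dates always qualify. No independence, Markov property or density is required. Theorem \ref{thm:sharp} shows that the exponent $1/2$ is sharp for bounded pricing rules and absolutely continuous strategies.

The construction of \cite{cdf,emz} makes market depth a martingale, so that the insider gains nothing on average by waiting. An insider who knows the future takes no such average, and his incentives must be controlled scenario by scenario. Back's heat equation does this, but if it is solved backward from a scenario-dependent terminal condition, the resulting price anticipates the news.

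We replace the equation by an inequality. The market maker chooses an adapted convex field $\phi$ that is a supersolution of the backward heat equation in every scenario, and quotes $\phi_y$. This caps the profit of every type of insider. We show that the smallest expected cap is attained, and that it equals the largest covariance of $v$ with an order flow that looks like pure noise. This part works for any news process. The second step is to produce such an order flow by trading at a finite rate. We do so through an entropy bound on the intervals free of news. The dimension condition makes these bounds summable.

The equilibrium differs from that of \cite{cdf,emz} in its predictions. Kyle's Lambda is a supermartingale. Public news never makes the price jump, and the order flow can reveal future liquidity exactly, even when liquidity is independent of $v$. As a special case we obtain an equilibrium for every joint law of a square-integrable value and a privately known integrable announcement date.

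Our theorem does not contain that of \cite{emz}, since the information structures differ. It does not assert existence for a continuously observed volatility driven by Brownian motion, and it allows the insider to randomize.

Several ingredients have antecedents. Maximal covariance as the insider's value appears in \cite{demeyer,bcel}, and a causal transport formulation is proposed in \cite{env}; see \cite{abz} for causal transport and enlargement of filtrations. With a single news date our transport problem is a marked version of distribution-constrained optimal stopping \cite{bm,bees}. Supersolutions serve as dual variables for Skorokhod embeddings in \cite{gkp}. Making a process Markov at finitely many times is a device used in \cite{bj}, and bounding a drift by an entropy goes back to \cite{follmer}; see also \cite{adi}.

\subsection{Organization of the paper}
Section \ref{s:setup} describes the model and the objects from which the equilibrium is built, and states the results. Section \ref{s:examples} is devoted to examples. All proofs of the results are in Section \ref{s:proofs}.

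\section{Problem setup and the main result}\label{s:setup}

\subsection{The probabilistic setup}
Let $\Theta$ be the space of c\`adl\`ag paths from $[0,\infty)$ to a Polish space. We write $N$ for its coordinate process, the \textbf{news}, and $\cF^N$ for the raw filtration of $N$. The data of the model are
\begin{itemize}
\item[-] a probability $\pi$ on $\Theta$;
\item[-] an $\cF^N$-stopping time $T>0$, a.s.\ finite, with $N$ a.s.\ constant on $[T,\infty)$;
\item[-] an $\cF^N_T$-measurable real random variable $v$;
\item[-] an $\cF^N$-progressive process $\sigma>0$ with locally square-integrable paths.
\end{itemize}
Thus the announcement of $v$ at time $T$ is the last piece of news. We put $\sigma=1$ after $T$ and call $A_t=\int_0^t\sigma_s^2\,ds$ the \textbf{volume}.

The heat semigroup is denoted by $\sS_tf(y)=\E[f(y+\sqrt t\,G)]$, where $G$ is standard normal. For convex $f$ it takes values in $(-\infty,\infty]$ and is nondecreasing in $t$. Wiener measure is denoted by $\W$.

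\subsection{The model}
There are three kinds of participants.
\begin{itemize}
\item[-] Noise traders submit the cumulative order $Z_t=\int_0^t\sigma_s\,dB_s$, where $B$ is a Brownian motion independent of $N$.
\item[-] The insider learns the entire path of $N$ at time $0$. His cumulative order is $X$.
\item[-] The market maker knows $\pi$, and observes $N_t$ and $Y_t=X_t+Z_t$ at time $t$. Her filtration $\cF^m$ is the usual augmentation of the one generated by these two processes.
\end{itemize}

\begin{definition}
A \textbf{pricing rule} is a real function $\fP_t(\theta,y)$ of $t>0$, $\theta\in\Theta$ and a c\`adl\`ag path $y$, which is progressively measurable for the product of the usual $\pi$-augmentation of $\cF^N$ and the natural filtration of $y$.
\end{definition}

\begin{definition}\label{d:strategy}
A \textbf{trading strategy} is a semimartingale $X$ with $X_0=0$ on a filtered space $(\Omega,(\cF_t),\mathbb P)$ that satisfies the usual conditions and carries an $\cF_0$-measurable path $N$ with law $\pi$ and an $(\cF_t)$-Brownian motion $B$. Given a pricing rule $\fP$, put $P=\fP(N,Y)$. The \textbf{wealth} on $[0,T]$ is
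\begin{align}
\Pi_t&=\int_0^t(v-P_s)\,dX_s
&&\text{if $X$ is absolutely continuous and }\int_0^T|P_s|\,|dX_s|<\infty,\label{e:w1}\\
\Pi_t&=\int_0^t(v-P_{s-})\,dX_s-[P,X]_t
&&\text{if $P$ is a semimartingale on $[0,T]$.}\label{e:w2}
\end{align}
The strategy is \textbf{$\fP$-admissible} if one of these cases applies and $\inf_{t\le T}\Pi_t$ is integrable.
\end{definition}

The two formulas agree when both apply. Because the filtered space is part of the strategy, the insider may randomize, both in equilibrium and when he deviates.

\begin{definition}
A pricing rule $\fP$ and a $\fP$-admissible strategy $X$ form an \textbf{equilibrium} if
\begin{itemize}
\item[(i)] $X$ maximizes $\E[\Pi_T]$ over all $\fP$-admissible strategies, and
\item[(ii)] $P_t=\E[v\,|\,\cF^m_t]$ a.s.\ on $\{t\le T\}$, for every $t>0$.
\end{itemize}
\end{definition}

\subsection{Regularity assumptions}
The set of \textbf{news dates}, in volume time, is
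\[
K=\{A_t:\ N\text{ is not constant on any neighborhood of }t\}\subseteq[0,A_T].
\]
Its upper box dimension is $\limsup_j j^{-1}\log_2(1\vee m_j)$, where $m_j$ is the least number of intervals of length $2^{-j}$ that cover it.

\begin{assumption}\label{asm}\
\begin{enumerate}
\item $\E[v^2]<\infty$ and $\E[A_T]<\infty$.
\item Almost surely, the upper box dimension of $K$ is less than $1/2$.
\end{enumerate}
\end{assumption}

Part (2) holds whenever $N$ is a step process with finitely many jumps, whatever the law of their number, times and sizes. This covers volatilities driven by finite-state Markov chains, compound Poisson processes or Hawkes processes. It also covers any volatility updated on a time grid, such as the sampled versions of the CIR and rough CIR examples of \cite{emz}.

\subsection{Building blocks of the equilibrium}\label{su:blocks}

\subsubsection{The volume clock}
Let $\Gamma$ be the inverse of $A$, and set
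\[
\tau=A_T,\qquad \cG_u=\cF^N_{\Gamma_u}.
\]
Then $\tau$ is a $\cG$-stopping time and $v$ is $\cG_\tau$-measurable. By Galmarino's test, $\cG_u$ is generated by the path of $N$ stopped at $\Gamma_u$. It is therefore countably generated. Moreover, if $C_{s,u}$ is the event that $N$ is constant on $[\Gamma_s,\Gamma_u]$, then
\begin{equation}\label{e:trace}
C_{s,u}\in\cG_u,\quad\text{and $\cG_s$ and $\cG_u$ have the same trace on $C_{s,u}$.}
\end{equation}
The time change $\Gamma$ is known to the market maker, and it and its inverse are absolutely continuous. It preserves wealth, admissibility and absolute continuity, and turns $Z$ into a standard Brownian motion in the insider's filtration. In the rest of this subsection and in Section \ref{s:proofs}, all processes are indexed by volume time.

\subsubsection{Plans}
A \textbf{Brownian extension} $(\cH,\beta)$ consists of a filtration $\cH$ satisfying the usual conditions, on a space carrying $N\sim\pi$, such that $\cG_u\subseteq\cH_u$ for all $u$, and of an $\cH$-Brownian motion $\beta$. The law of $(N,\beta)$ is then called a \textbf{plan}. One should think of $\beta$ as an order flow that the market maker cannot tell from noise. It may depend on future news. Put
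\begin{equation}\label{e:V}
\cV=\sup\{\E^{\Q}[v\beta_\tau]:\ \Q\text{ is a plan}\}.
\end{equation}

\subsubsection{Potentials}
A \textbf{potential} is a pair $(\phi,\Psi)$, where $\Psi\in L^1(\pi)$ and $\phi$ is a real random field on $(0,\infty)\times\R$, adapted to the usual augmentation of $\cG$, such that almost surely:
\begin{itemize}
\item[(a)] $\phi(u,y)$ is convex in $y$ and right-continuous in $u$;
\item[(b)] $\sS_{u-s}\phi(u,\cdot)\le\phi(s,\cdot)$ and $\sS_u\phi(u,\cdot)(0)\le0$, for all $0<s<u$;
\item[(c)] $\phi(u,y)=vy-\Psi$ for $u\ge\tau$.
\end{itemize}
We write $\partial\phi$ for the subdifferential and $\phi_y$ for the right derivative in $y$. By Lemma \ref{l:path} below, $\phi(u,\cdot)$ is continuously differentiable for almost every $u$.

\begin{proposition}\label{p:dual}
Suppose that Assumption \ref{asm}\,(1) holds. The supremum in \eqref{e:V} is attained, and
\[
\cV=\min\{\E[\Psi]:\ (\phi,\Psi)\text{ is a potential}\}.
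\]
If $|v|\le c$, the minimizer can be chosen with $|\phi_y|\le c$.

Let $(\phi,\Psi)$ be any minimizer, let $(\cH,\beta)$ be any Brownian extension with $\E[v\beta_\tau]=\cV$, and let $p$ be the c\`adl\`ag version of $\E[v\,|\,\cH_u]$. Then:
\begin{enumerate}
\item almost surely, $p_u\in\partial\phi(u,\beta_u)$ for all $u>0$;
\item $p_u=p_0+\int_0^u\lambda_s\,d\beta_s$, where $(\lambda_u)_{u>0}$ is a nonnegative c\`adl\`ag supermartingale that vanishes on $[\tau,\infty)$.
\end{enumerate}
\end{proposition}

We fix a minimizer $(\phi,\Psi)$, with bounded derivative if $v$ is bounded.

\subsubsection{The strategy $X^*$}
On $\Theta\times C[0,\infty)$, let $\cF^*_u=\sigma(N)\vee\sigma(\beta_s,\,s\le u)$. Under an optimal plan, $\beta$ need not be a semimartingale in this filtration. The dimension condition lets us find an optimal plan under which it is.

\begin{proposition}\label{p:impl}
Under Assumption \ref{asm}, there is an optimal plan $\Q^*$ under which
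\[
\beta_u=Z_u+\int_0^ub_s\,ds,
\]
where $Z$ is an $\cF^*$-Brownian motion and $b$ is $\cF^*$-predictable and a.s.\ locally integrable on $[0,\infty)$.
\end{proposition}

On this space, with the usual augmentation of $\cF^*$, we define $X^*_u=\int_0^ub_s\,ds$. The order flow is $Y^*=\beta$.

\subsubsection{The pricing rule $\fP^*$}
At almost all times the rule is simply $\phi_y(u,y_u)$. To specify it at the remaining times, let $p$ be the martingale of Proposition \ref{p:dual} for $(\cF^m,\beta)$ under $\Q^*$. It is continuous, so on $(0,\infty)$ it is indistinguishable from a functional $\tilde p_u(N,\beta)$ that is predictable for the raw filtration $\cG_u\vee\sigma(\beta_s,\,s\le u)$. Extend $\tilde p$ to c\`adl\`ag paths $y$ by stopping $y$ at $u$ if it is continuous on $[0,u]$, and by the value $0$ otherwise. Define
\begin{equation}\label{e:rule}
\fP^*_u(N,y)=\text{the point of }\partial\phi(u,y_u)\text{ nearest to }\tilde p_u(N,y).
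\end{equation}

\subsection{The main theorem and some properties of the equilibrium}
We return to calendar time and keep the names of the processes.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, the pair $(\fP^*,X^*)$ is an equilibrium. The strategy $X^*$ is absolutely continuous, and $\fP^*$ is bounded if $v$ is. Moreover:
\begin{enumerate}
\item The price is $P^*_t=\phi_y(A_t,Y^*_t)$ for a.e.\ $t$. The insider's expected profit is $\cV$, and his expected profit given $N$ is $\Psi$.
\item There is an $\cF^m$-Brownian motion $\hat B$ with $dY^*_t=\sigma_t\,d\hat B_t$.
\item There is a process $\lambda\ge0$, zero from $T$ on, such that
\[
dP^*_t=\lambda_t\,dY^*_t\qquad\text{and}\qquad \E[\lambda_t\,|\,\cF^m_s]\le\lambda_s\quad\text{for }0<s<t.
\]
In particular, $P^*$ is continuous and $P^*_{T-}=v$.
\item Let $(\fP,X)$ be any equilibrium in which $X$ is absolutely continuous and $\fP$ is bounded or, more generally, $\sup_{t\le T}|\fP_t(N,Y^*)|\in L^2$. Then the expected profit is $\cV$, and $P_t=\phi_y(A_t,\hat Y_t)$ for a.e.\ $t\le T$, where $\hat Y$ is the $\cF^m$-local martingale part of $Y$.
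\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $K_0\subseteq[0,1]$ be a compact set that contains $0$ and $1$ and has upper box dimension greater than $1/2$. Let $W$ be a Brownian motion, and consider the model
\[
N_t=W_{\max(K_0\cap[0,t])},\qquad \sigma=1,\qquad T=1,\qquad v=\tanh N_1,
\]
whose news dates lie in $K_0$. It has no equilibrium with a bounded pricing rule and an absolutely continuous strategy.
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item The state variable of \cite{emz} is a weighted integral of past orders. Here the price depends on past orders only through their sum, as in \cite{back}. The news changes the function that is applied to this sum.
\item For a deterministic $T$, part (3) reverses the drift of Kyle's Lambda found in \cite{cdf,emz}. An insider who knew that the price impact was about to rise would trade before it did.
\item If $\sigma_t\in L^2$, continuity and rationality give $\operatorname{Cov}(P^*_{t-},\sigma_t)=\operatorname{Cov}(v,\sigma_t)$. So when low values go with high volume, the price falls on average before the volume rises. In \cite{emz} this covariance is zero.
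\item The two cases in Definition \ref{d:strategy} do not hide profitable deviations. The proof of Lemma \ref{l:upper} applies to any adapted strategy whose discrete-time wealths converge uniformly in probability to a process with an integrable lower bound.
\item We do not settle the case of dimension exactly $1/2$, nor whether randomization can always be avoided.
\end{enumerate}
\end{remark}

\section{Examples}\label{s:examples}

By Proposition \ref{p:dual}, a plan and a potential with $\E[v\beta_\tau]=\E[\Psi]$ are both optimal.

\subsection{A single announcement}
Let $\sigma=1$ and $N_t=(1,v)\one_{\{t\ge T\}}$. Theorem \ref{thm:main} applies to every law of $(v,T)$ on $\R\times(0,\infty)$ with $\E[v^2+T]<\infty$.

\subsubsection{A known date}
Let $T=1$, and let $F$ be a convex function such that $F'$ maps the standard normal law to the law of $v$. Write $F^c$ for its convex conjugate. The plan $v=F'(\beta_1)$ and the potential given by
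\[
\phi(u,\cdot)=\sS_{1-u}F-\sS_1F(0)\quad(u<1),\qquad \Psi=\sS_1F(0)+F^c(v)
\]
are optimal. This is the pricing rule of \cite{back}.

\subsubsection{A Gaussian value and an independent date}
Let $v$ be standard normal, and let $T$ be independent of $v$ and not constant. Then the equilibrium price cannot have Kyle's form $\ell Y^*$ with a constant $\ell$. Otherwise $\beta_T=v/\ell$ would be independent of $T$ and centered normal with variance $\E[T]$, and Jensen's inequality would give
\[
1\ge\E[e^{\beta_T-T/2}]=e^{\E[T]/2}\,\E[e^{-T/2}]>1.
\]

\subsubsection{A default time with an arbitrary law}
Let $v=a(T)$ with $a$ bounded and strictly increasing. For instance, $1-e^{-T}$ is the value of an annuity paid until the default time $T$. Every $\cF^m$-stopping time with the law of $T$ defines a plan. Hence $T$ maximizes $\E[a(\rho)Y^*_\rho]$ among such stopping times $\rho$. By \cite[Corollary 1.1]{bees}, for a law on $(0,\infty)$ with finite mean this problem has an a.s.\ unique solution, which is the passage time below an upper semicontinuous function $g:[0,\infty)\to[-\infty,\infty]$. Therefore
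\[
T=\inf\{t>0:\ Y^*_t\le g(t)\}\quad\text{a.s.}
\]
Informed trading thus turns any integrable default time into a first passage time of the order flow. This effect was found in \cite{cc} for a defaultable bond and one particular law.

\subsection{Two liquidity regimes}
Let $T=2$ and let $v=\pm1$ with equal probabilities. Let $\sigma=1$ on $[0,1)$ and $\sigma^2=\varsigma$ on $[1,2]$. The variable $\varsigma$ is independent of $v$, is made public at time $1$, and takes two values $0<l<h$, with $\pi(\varsigma=h)=q\in(0,1)$. Thus $\tau=1+\varsigma$.

Let $F(y)=|y|$ and choose $c$ with $\mathbb P(|G|<c)=q$. The function
\[
\sS_hF(y)-\sS_lF(y)=\int_l^h(2\pi t)^{-1/2}e^{-y^2/2t}\,dt
\]
is strictly decreasing in $|y|$. Choose constants $k_l,k_h$ so that the two terms in
\[
M=\max(\sS_lF-k_l,\ \sS_hF-k_h)
\]
agree at $\pm c$ and $\sS_1M(0)=0$. A potential is defined by $\Psi=k_\varsigma$ and
\[
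\phi(u,\cdot)=\sS_{1-u}M\quad(u<1),\qquad \phi(u,\cdot)=\sS_{\tau-u}F-k_\varsigma\quad(1\le u<\tau).
\]
For any plan,
\[
\E[v\beta_\tau-\Psi]\le\E[\sS_\varsigma F(\beta_1)-k_\varsigma]\le\E[M(\beta_1)]=0.
\]
Equality holds exactly when $v=\operatorname{sign}\beta_\tau$ and $\{\varsigma=h\}=\{|\beta_1|<c\}$ a.s. By symmetry these relations do define a plan. So in equilibrium the high-volume regime occurs precisely when $|Y^*_1|<c$. The market maker can read the regime from the order flow, although it is independent of the value.

\section{Proofs}\label{s:proofs}

Assumption \ref{asm}\,(1) is in force throughout, and time is volume time.

We use the following compactness property of stable convergence \cite{jm}. Any sequence $\Q_n$ of couplings of $\pi$ and $\W$ has a subsequence converging to a coupling $\Q$, in the sense that $\E^{\Q_n}[f]\to\E^{\Q}[f]$ for every measurable $f(N,\beta)$ that is continuous in $\beta$ and uniformly integrable along the sequence. A coupling is a plan if and only if
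\begin{equation}\label{e:plan}
\E\Big[g\,f_1(\beta_{\cdot\wedge s})\Big(f_2(\beta_{s+\cdot}-\beta_s)-\int f_2\,d\W\Big)\Big]=0
\end{equation}
for all dyadic $s$, bounded $\cG_s$-measurable $g$ and bounded continuous $f_1,f_2$. So limits of plans are plans. Under a plan, $\E[|v\beta_\tau|\one_F]\le\|v\one_F\|_2\,\E[\tau]^{1/2}$ for every event $F$. Since the law of $v$ is fixed, $\E[v\beta_\tau]$ also passes to the limit.

\subsection{Proof of Proposition \ref{p:dual}}
By Jensen's inequality, every potential is nonincreasing in $u$ and satisfies
\begin{equation}\label{e:basic}
\phi(u,y)\ge vy-\Psi,\qquad \phi(u,0)\le0.
\end{equation}
Hence $\Psi\ge0$, and $\phi$ and $\phi_y$ are pathwise bounded on $[s,\infty)\times[-R,R]$ for $s,R>0$.

\begin{lemma}\label{l:path}
Let $(\phi,\Psi)$ be a potential.
\begin{enumerate}
\item Almost surely, $\phi(u,\cdot)\in C^1$ for a.e.\ $u$.
\item For $\eps>0$, the pair
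\[
\phi^\eps(u,y)=\min_z\Big(\phi(u,y-z)+\frac{z^2}{2\eps}\Big),\qquad \Psi^\eps=\Psi+\frac{\eps v^2}2
\]
is a potential, with $\phi^\eps(u,y)\le y^2/2\eps$. As $\eps\downarrow0$, $\phi^\eps\uparrow\phi$. Wherever $\phi$ is differentiable in $y$, $|\phi^\eps_y|\le|\phi_y|$ and $\phi^\eps_y\to\phi_y$.
\item Let $Y$ be the sum of a Brownian motion and an adapted absolutely continuous process, in a filtration to which $\phi$ is adapted. For $s>0$, the process $\phi(u,Y_u)-\int_s^u\phi_y(r,Y_r)\,dY_r$ is nonincreasing on $[s,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The functions $m_R(u)=\int_{-R}^R\phi(u,y)\,dy$, $R\in\N$, are monotone, so all of them are differentiable at a.e.\ $u$. Fix such a $u$, a point $y_0$ and $R>|y_0|$. Consider the convex functions
\[
f_\delta(x)=\frac{\phi(u+\delta^2,y_0+\delta x)-\phi(u,y_0)}\delta
\ \le\ k_\delta(x)=\frac{\phi(u,y_0+\delta x)-\phi(u,y_0)}\delta.
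\]
As $\delta\downarrow0$, $k_\delta$ converges locally uniformly to a function $k$ that is linear on each half-line. Its slopes are the one-sided derivatives of $\phi(u,\cdot)$ at $y_0$. For every $L$ and small $\delta$,
\[
\int_{-L}^L(k_\delta-f_\delta)\,dx\le\delta^{-2}\big(m_R(u)-m_R(u+\delta^2)\big).
\]
So the $f_\delta$ are bounded in $L^1_{\rm loc}$. A subsequence converges locally uniformly to a convex $f\le k$ with $\int_\R(k-f)\,dx\le|m_R'(u)|$. On each half-line $k-f$ is concave, nonnegative and integrable, and hence zero. Along the subsequence, convexity gives a common bound $f_\delta\ge-c(1+|x|)$, and (b) gives $\sS_1f_\delta(0)\le0$. By Fatou's lemma $\sS_1k(0)\le0$, so the two slopes of $k$ coincide.

(2) The function $\phi^\eps(u,\cdot)$ is the Moreau envelope of $\phi(u,\cdot)$. Its convexity and the statements on convergence and derivatives are standard. By \eqref{e:basic}, the minimizing $z$ stays bounded as $u$ varies, which gives right-continuity. For each $z$,
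\[
\sS_{u-s}\phi^\eps(u,\cdot)(y)\le\sS_{u-s}\phi(u,\cdot)(y-z)+\frac{z^2}{2\eps}\le\phi(s,y-z)+\frac{z^2}{2\eps}.
\]
Together with $\phi^\eps\le\phi$, this gives (b). Property (c) is a direct computation. The upper bound follows by taking $z=y$.

(3) Let $\chi$ be a smooth probability density supported in $(0,1)\times(-1,1)$. For $\eta<s/2$ and $u\ge s$, put
\[
\phi_\eta(u,y)=\iint\phi(u-\eta r,y-\eta x)\chi(r,x)\,dr\,dx.
\]
This field is adapted, smooth and convex in $y$, and it satisfies the first inequality in (b). Therefore $\partial_u\phi_\eta+\frac12\partial_{yy}\phi_\eta\le0$, and It\^o's formula proves the claim for $\phi_\eta$. As $\eta\downarrow0$, $\phi_\eta(u,\cdot)\to\phi(u-,\cdot)$, which equals $\phi(u,\cdot)$ for all but countably many $u$. By (1) and convexity, $\partial_y\phi_\eta(r,Y_r)\to\phi_y(r,Y_r)$ for a.e.\ $r$, locally boundedly. So the integrals converge locally uniformly in probability. This proves the claim with $\phi(u-,Y_u)$ in place of $\phi(u,Y_u)$, and it remains to take right limits.
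\end{proof}

Given a potential and a Brownian extension, define for $z\in\R$
\[
U^z_u=\phi(u,\beta_{u\wedge\tau}+z)\quad(u>0),\qquad U^z_\infty=v(\beta_\tau+z)-\Psi.
\]

\begin{lemma}\label{l:weak}
For $0<s<u\le\infty$, we have $\E[U^z_u\,|\,\cH_s]\le U^z_s$ and $\E[U^0_u]\le0$. In particular $\E[v\beta_\tau]\le\E[\Psi]$.
\end{lemma}

\begin{proof}
The process $U^z$ is constant after $\tau$. By Lemma \ref{l:path}\,(3),
\begin{equation}\label{e:dec}
U^z_u-\int_s^u\one_{\{r\le\tau\}}\phi_y(r,\beta_r+z)\,d\beta_r\quad\text{is nonincreasing on }[s,\infty).
\end{equation}
By \eqref{e:basic}, $U^z$ is bounded below by the integrable variable $-|v|(|z|+\sup_{u\le\tau}|\beta_u|)-\Psi$. Localization and Fatou's lemma give the first claim. Applied to $\phi^\eps$, that claim gives
\[
\E[\phi^\eps(u,\beta_{u\wedge\tau})]\le\E[\phi^\eps(s,\beta_{s\wedge\tau})]\le s/2\eps.
\]
Let $s\downarrow0$, and then $\eps\downarrow0$.
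\end{proof}

\subsubsection{Finite trees}
Let $\D_n=2^{-n}\{0,1,2,\dots\}$. Let $\bar\tau_n$ be $\tau$ rounded up to $\D_n$, and $\tau_n=\bar\tau_n\wedge n$. Let $v_n=q_n(v)\one_{\{\tau\le n\}}$, where the Borel functions $q_n$ take finitely many values, $|q_n(x)|\le|x|$ and $q_n(x)\to x$. Choose finite $\sigma$-algebras $\cA^n_u\subseteq\cG_u$, for $u\in\D_n\cap[0,n]$, with the following properties:
\begin{itemize}
\item[-] they increase in $u$ and in $n$, and $\bigcup_n\cA^n_u$ generates $\cG_u$;
\item[-] $\tau_n$ is an $\cA^n$-stopping time and $v_n$ is $\cA^n_{\tau_n}$-measurable.
\end{itemize}
Their atoms of positive probability, up to time $\tau_n$, form a finite family of trees. The leaves are the atoms of $\cA^n_{\tau_n}$, on which $v_n$ and $\tau_n$ are constant.

A \emph{policy} is a filtered space with a Brownian motion $\beta$ and an adapted path from a root to a leaf $L$, the node of level $u$ being chosen at time $u$. For a probability $\mu$ on the leaves, let
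\[
V_n(\mu)=\sup\{\E[v_n(L)\beta_{\tau_n(L)}]:\ \text{policies with }L\sim\mu\}.
\]
This function is finite. It is concave, because policies can be mixed at time $0$. The law $\pi_n$ of the leaf under $\pi$ lies in the relative interior of the simplex. So there is a function $\Psi_n$ on the leaves with
\begin{equation}\label{e:super}
V_n(\mu)\le\int\Psi_n\,d\mu\quad\text{for all }\mu,\qquad V_n(\pi_n)=\E[\Psi_n].
\end{equation}

Define convex functions on the nodes by backward induction. At a leaf $a$, put $f_a(y)=v_n(a)y-\Psi_n(a)$. At any other node, put
\[
f_a=\sS_{2^{-n}}\big(\max\{f_{a'}:\ a'\text{ is a child of }a\}\big).
\]
For a root $a$, consider the policy that starts at $a$ and moves at each time $u$ to a child $a'$ maximizing $f_{a'}(\beta_u)$. Under it, $v_n\beta_{\tau_n}-\Psi_n$ has mean $f_a(0)$. Hence $f_a(0)\le0$ by \eqref{e:super}. For $u\in\D_n$, let $\phi_n(u,\cdot)=f_a$, where $a$ is the node of level $u\wedge\tau_n$ that contains $N$. Then $\phi_n(u,\cdot)$ is convex and $\cG_u$-measurable. At times in $\D_n$ it satisfies (b), and (c) with $(v_n,\Psi_n,\tau_n)$ in place of $(v,\Psi,\tau)$.

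\subsubsection{The limiting plan}
Take a policy that is $1/n$-optimal for $V_n(\pi_n)$. When it reaches its leaf $L$, draw $N$ from $\pi(\cdot\,|\,L)$ using independent randomness. The law $\Q_n$ of $(N,\beta)$ couples $\pi$ and $\W$. In the resulting filtration, $\beta$ is a Brownian motion, $\cA^n_u$ is known at time $u$, and $\bar\tau_n$ is a stopping time.

Pass to a subsequence along which $\Q_n\to\Q$. The identity \eqref{e:plan} holds under $\Q_n$ if $g$ is $\cA^m_s$-measurable and $n\ge m$. It then holds under $\Q$ for such $g$, and for all $g$ by a monotone class argument. Thus $\Q$ is a plan.

By Doob's inequality, $\E^{\Q_n}[\sup_{u\le\bar\tau_n}\beta_u^2]\le4(\E[\tau]+1)$. Since $|v_n|\le|v|$, both $v_n\beta_{\tau_n}$ and $v\beta_\tau$ are uniformly integrable along the sequence. Their difference tends to $0$ in $\Q_n$-probability, because the marginals are fixed, $v_n\to v$ and $\tau_n\to\tau$. Consequently
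\begin{equation}\label{e:limit}
\E[\Psi_n]=V_n(\pi_n)\longrightarrow\E^{\Q}[v\beta_\tau].
\end{equation}

\subsubsection{The limiting potential}
The convex functions $J_n(u,y)=\phi_n(u,y)-v_ny+\Psi_n$ are nonnegative, and
\begin{equation}\label{e:J}
\sS_{u-s}J_n(u,\cdot)\le J_n(s,\cdot),\qquad \sS_uJ_n(u,\cdot)(0)\le\Psi_n.
\end{equation}
For $u>0$, it follows that
\[
0\le J_n(u,y)\le\tfrac12\int_{y-1}^{y+1}J_n(u,x)\,dx\le c(u,y)\Psi_n,
\]
with a deterministic constant. So $\Psi_n$ and each $J_n(u,y)$ are nonnegative and bounded in $L^1$. Any such sequence has forward convex combinations that converge a.s.\ to a finite limit \cite[Lemma A1.1]{ds}. By a diagonal argument, the same weights work for $\Psi_n$ and for all $J_n(u,y)$ with $u>0$ dyadic and $y$ rational. Convexity extends the convergence to all $y$.

Let $\Psi$ and $\phi_\infty$ be the resulting limits of $\Psi_n$ and $\phi_n$. By Fatou's lemma, \eqref{e:limit} and \eqref{e:J}, we have $\E[\Psi]\le\E^{\Q}[v\beta_\tau]$, and $\phi_\infty$ satisfies (b) at dyadic times. Also $\phi_\infty(u,y)=vy-\Psi$ for dyadic $u>\tau$. Put
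\[
\phi(u,y)=\sup\{\phi_\infty(d,y):\ d>u\text{ dyadic}\}=\lim_{d\downarrow u}\phi_\infty(d,y).
\]
This field is finite and adapted, and satisfies (a) and (c). For $0<s<u<d$ with $d$ dyadic, choose a dyadic $d'\in(s,s+d-u)$. Then
\[
\sS_{u-s}\phi_\infty(d,\cdot)\le\sS_{d-d'}\phi_\infty(d,\cdot)\le\phi_\infty(d',\cdot)\le\phi(s,\cdot),
\]
and $\sS_u\phi_\infty(d,\cdot)(0)\le\sS_d\phi_\infty(d,\cdot)(0)\le0$. Monotone convergence as $d\downarrow u$ gives (b).

By Lemma \ref{l:weak}, $\cV\le\E[\Psi]\le\E^{\Q}[v\beta_\tau]\le\cV$. So both extrema are attained and they are equal. If $|v|\le c$, all the functions $f_a$ are $c$-Lipschitz, and so is $\phi(u,\cdot)$.

\subsubsection{Proof of (1)}
Now let the potential and the extension be any optimal pair. Then $\E[U^0_\infty]=0$, and Lemma \ref{l:weak} forces $U^0_u=\E[U^0_\infty\,|\,\cH_u]$. Since $U^z_\infty=U^0_\infty+zv$, the same lemma gives
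\begin{equation}\label{e:D}
D^z_u:=U^z_u-U^0_u-zp_u\ge0,\qquad \E[D^z_u\,|\,\cH_s]\le D^z_s.
\end{equation}
By right-continuity in $u$ and continuity in $z$, the first inequality holds a.s.\ for all $u>0$ and all $z$ at once. This is (1).

\subsubsection{Proof of (2)}
By Lemma \ref{l:path}\,(1) and Fubini's theorem, a.e.\ $s>0$ is such that $\phi(s,\cdot)\in C^1$ a.s. Fix such an $s$. Then $D^z_s/z\to0$ a.s.\ as $z\downarrow0$. For $z>0$ and $u\ge s$, put
\[
\lambda^z_r=\frac{\phi_y(r,\beta_r+z)-\phi_y(r,\beta_r)}z,\qquad M^z_u=\int_s^u\lambda^z_r\,d\beta_r-(p_u-p_s).
\]
The process $\lambda^z$ is nonnegative and vanishes from $\tau$ on. For $z=0$, the process in \eqref{e:dec} is a nonincreasing local martingale, and hence constant. Subtracting it from the process for $z>0$, we get
\[
0\le D^z_u/z\le D^z_s/z+M^z_u.
\]
The right side is a nonnegative local martingale whose initial value tends to $0$. The maximal inequality, conditionally on $\cH_s$, shows that $\sup_u|M^z_u|\to0$ in probability. Thus the continuous local martingales $\int_s^\cdot\lambda^z\,d\beta$ converge uniformly in probability to $p-p_s$. Their integrands therefore converge in $L^2([s,\infty))$, in probability, to a process $\lambda\ge0$ with $p-p_s=\int_s^\cdot\lambda\,d\beta$. Since $p$ is a right-continuous square-integrable martingale, we may let $s\downarrow0$.

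For a.e.\ $u$ we have $D^z_u=\int_0^zx\lambda^x_u\,dx$, and the integrand is nondecreasing in $x$. So for each $m\in\N$,
\[
\sum_{i=1}^{m-1}\frac{2i}{m^2}\lambda_u^{iz/m}\le\frac{2D^z_u}{z^2}\le\sum_{i=1}^{m}\frac{2i}{m^2}\lambda_u^{iz/m}.
\]
As $z\downarrow0$, the two sides converge to $(1\mp1/m)\lambda_u$, locally in measure on the product of time and probability. Hence $2D^z/z^2\to\lambda$ in the same sense. Along a sequence, the convergence is a.s.\ for every $u$ outside a Lebesgue null set. Fatou's lemma and \eqref{e:D} give $\E[\lambda_u\,|\,\cH_s]\le\lambda_s$ for $s<u$ outside that set. Since $\E\int\lambda_u^2\,du\le\E[v^2]$, we may also assume that $\lambda_u$ is integrable there. The usual regularization by right limits gives a c\`adl\`ag supermartingale that equals $\lambda_u$ a.s.\ for a.e.\ $u$. \qed

\subsection{Proof of Proposition \ref{p:impl}}
We work on $\Theta\times C[0,\infty)$ and write $\cH_u=\cG_u\vee\sigma(\beta_s,\,s\le u)$. A plan is \emph{Markov at $t$} if $\beta_{[0,t]}$ and $N$ are conditionally independent given $\cG_t\vee\sigma(\beta_t)$.

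\begin{lemma}\label{l:glue}
For every finite set of times, there is an optimal plan that is Markov at each of them.
\end{lemma}

\begin{proof}
Given an optimal plan $\Q$ and a time $t$, define $\Q^t$ as follows. Draw $(N,\beta_{[t,\infty)})$ from $\Q$. Then use independent randomness to draw $\beta_{[0,t]}$ from its $\Q$-conditional law given $\cG_t\vee\sigma(\beta_t)$. The measure $\Q^t$ has the Markov property at $t$. It agrees with $\Q$ on $\cH_t$ and on $\sigma(N,\beta_{[t,\infty)})$.

For $s\ge t$, the increments of $\beta$ after $s$ are independent of $\cG_s$, $\beta_{[t,s]}$ and the added randomness taken together, and hence of $\cH_s$. Since $\Q^t=\Q$ on $\cH_t$, it follows that $\Q^t$ is a plan. It is optimal because $v\beta_\tau\one_{\{\tau\le t\}}$ is $\cH_t$-measurable and $v\beta_\tau\one_{\{\tau>t\}}$ is a function of $(N,\beta_{[t,\infty)})$.

Apply this operation at the given times in decreasing order. The operation at $s<t$ keeps the law of $(N,\beta_{[s,t]})$ and generates $\beta_{[0,s]}$ from $\cG_s$, $\beta_s$ and independent randomness. It therefore preserves the Markov property at $t$.
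\end{proof}

Call $h$ \emph{simple} if it is a finite sum of terms $g\one_{(r,r']}$, where $g$ is bounded, $\cF^*_r$-measurable and continuous in $\beta$. The next estimate is the central one. Its constant does not depend on the plan or on $\pi$.

\begin{lemma}\label{l:entropy}
Let $s\ge0$, $\delta>0$ and $t=s+2\delta$, and let $\Q$ be a plan that is Markov at $t$. Let $F\subseteq C_{s,t}$ be an event in $\sigma(N)$ with probability $\kappa>0$. Then, for every simple $h$,
\begin{equation}\label{e:entropy}
\E\Big[\one_F\int_s^{s+\delta}h\,d\beta\Big]\le4\sqrt{\kappa\log(2/\kappa)}\,\|h\|,
\qquad\text{where }\|h\|^2=\E\Big[\one_F\int_s^{s+\delta}h_r^2\,dr\Big].
\end{equation}
\end{lemma}

\begin{proof}
On $[s,s+\delta]$ use the bridge decomposition
\[
d\beta_r=d\gamma_r+\frac{\xi_r}{\sqrt{t-r}}\,dr,\qquad \xi_r=\frac{\beta_t-\beta_r}{\sqrt{t-r}},\qquad \gamma_s=0.
\]
The process $\gamma$ is a Brownian motion independent of $\cD=\cH_s\vee\sigma(\beta_t)$, and $\beta_{[0,r]}$ is determined by $\cD$ and $\gamma_{[s,r]}$.

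Let $C=C_{s,t}$ and $q=\Q(C\,|\,\cD)$. By the Markov property, $\gamma$ has the same conditional law given $\cD\vee\sigma(N)$ as given $\cD\vee\cG_t$. By \eqref{e:trace}, on $C$ this law is
\[
q^{-1}\,\Q(\{\gamma\in\cdot\}\cap C\,|\,\cD)\le q^{-1}\,\W.
\]
Put $L=\int_s^{s+\delta}h\,d\gamma-\frac12\int_s^{s+\delta}h^2\,dr$. When $N$, $\beta_{[0,s]}$ and $\beta_t$ are frozen, $h$ is a bounded nonanticipative functional of $\gamma$. So $e^L$ has mean $1$ under $\W$, and
\[
\E[\one_Fe^L]\le\E[\one_Cq^{-1}]\le1.
\]
Jensen's inequality, conditionally on $F$, yields $\E[\one_FL]\le\kappa\log(1/\kappa)$. Replacing $h$ by $ah$ and optimizing over $a>0$, we obtain
\[
\E\Big[\one_F\int_s^{s+\delta}h\,d\gamma\Big]\le\sqrt{2\kappa\log(1/\kappa)}\,\|h\|.
\]

Each $\xi_r$ is standard normal, so $\E[e^{\xi_r^2/4}]=\sqrt2$. The same use of Jensen's inequality gives $\E[\one_F\xi_r^2]\le4\kappa\log(2/\kappa)$. By the Cauchy--Schwarz inequality, the drift term contributes at most $2\sqrt{\log2}\,\sqrt{\kappa\log(2/\kappa)}\,\|h\|$. Finally, $\sqrt2+2\sqrt{\log2}<4$.
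\end{proof}

\subsubsection{The drift between news dates}
Take optimal plans that are Markov at all times in $\D_n\cap[0,n]$, and let $\Q^*$ be a limit point. It is an optimal plan. For dyadic $s$ and $\delta$, both sides of \eqref{e:entropy} pass to the limit, so the inequality holds under $\Q^*$. By the Riesz representation theorem and a monotone class argument, there is an $\cF^*$-predictable process $b$ on $F\times[s,s+\delta]$ such that
\begin{equation}\label{e:drift}
\one_F\Big(\beta_u-\beta_s-\int_s^ub_r\,dr\Big)\text{ is an $\cF^*$-martingale on }[s,s+\delta],\qquad \|b\|\le4\sqrt{\kappa\log(2/\kappa)}.
\end{equation}
The drift is unique. Hence the drift associated with a smaller event in $\sigma(N)$ is the restriction of $b$.

\subsubsection{Summation over scales}
Call a dyadic interval $[s,s+2^{-j})$, with $j\ge0$ and $s\in\D_j$, \emph{quiet} if $C_{s,s+2^{1-j}}$ occurs. Both halves of a quiet interval are quiet. Let $n_j$ be the number of intervals of length $2^{-j}$ that are not quiet. For each of them $K$ meets $[s,s+2^{1-j}]$, so $n_j\le4m_j$. By Assumption \ref{asm}\,(2), the events
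\[
\Theta_R=\{n_j\le R\,2^{(1/2-2/R)j}\text{ for all }j\},\qquad R=4,5,\dots,
\]
increase to a set of probability one.

The maximal quiet intervals are disjoint and determined by $N$. For $j\ge1$, at most $2n_{j-1}$ of them have length $2^{-j}$. Let $F_I$ be the event that $I$ is a maximal quiet interval. Define $b$ on $F_I\times I$ by \eqref{e:drift}, and put $b=0$ elsewhere.

Fix $R$, and let $\kappa_I=\pi(F_I\cap\Theta_R)$. Below, $c_R$ denotes constants that depend only on $R$. If $|I|=2^{-j}$, then \eqref{e:drift} and the Cauchy--Schwarz inequality give
\[
\E\Big[\one_{F_I\cap\Theta_R}\int_I|b_r|\,dr\Big]\le4\cdot2^{-j/2}\kappa_I\sqrt{\log(2/\kappa_I)}\le c_R\,2^{-j/2}\kappa_I^{1-1/R}.
\]
There are $R2^j$ such intervals in $[0,R)$, and their $\kappa_I$ add up to at most $2R\,2^{(1/2-2/R)j}$. By H\"older's inequality, their total contribution is at most
\[
c_R\,2^{-j/2}\,2^{(1/2-2/R)j}\,2^{j/R}=c_R\,2^{-j/R}.
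\]
This is summable in $j$, so $b$ is a.s.\ locally integrable.

Put $Z=\beta-\int_0^\cdot b_r\,dr$. Let $O_j$ be the union of the quiet intervals of length $2^{-j}$. It is also the union of the maximal quiet intervals of length at least $2^{-j}$. By \eqref{e:drift}, the sum $Z^j$ of the increments of $Z$ over $O_j$ is a continuous $\cF^*$-martingale, with $[Z^j]_u\le u$. For $u\le R$,
\[
|Z_u-Z^j_u|\le\int_{[0,R]\setminus O_j}|b_r|\,dr+n_j\sup\{|\beta_r-\beta_{r'}|:\ r,r'\le R,\ |r-r'|\le2^{-j}\}.
\]
The first term tends to $0$ a.s., because the complement of $O_j$ has measure $n_j2^{-j}\to0$. So does the second, because $\beta$ is locally H\"older continuous of every order below $1/2$. Since $Z^j_u$ is bounded in $L^2$, $Z$ is an $\cF^*$-martingale. Its quadratic variation is that of $\beta$, so it is a Brownian motion. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{An upper bound for admissible strategies}

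\begin{lemma}\label{l:upper}
Every $\fP^*$-admissible strategy satisfies $\E[\Pi_\tau\,|\,N]\le\Psi$.
\end{lemma}

\begin{proof}
We only use that $P_u\in\partial\phi(u,Y_u)$. In each of the two cases we construct processes $\Pi^k$ and variables $\Psi^k\to\Psi$ such that $\Pi^k-\Pi\to0$ uniformly in probability and, for all $c>0$,
\begin{equation}\label{e:trunc}
\E\big[(\Pi^k_\tau+c)\one_{\{\inf\Pi^k>-c\}}\,\big|\,N\big]\le\Psi^k+c.
\end{equation}
Here time runs over $[0,\tau]$ or over a grid in it. Fatou's lemma along a subsequence then gives
\[
\E\big[\Pi_\tau\one_{\{\inf\Pi>-c\}}\,\big|\,N\big]\le\Psi+c\,\mathbb P(\inf\Pi\le-c\,|\,N).
\]
Since $\inf\Pi$ is integrable, the lemma follows as $c\to\infty$.

\emph{Case \eqref{e:w1}.} With $\eps=1/k$, let $\Psi^k=\Psi^\eps$ and $\Pi^k_u=\int_0^u(v-\phi^\eps_y(r,Y_r))\,dX_r$. Lemma \ref{l:path}\,(1),(2) and dominated convergence give $\Pi^k\to\Pi$ uniformly, a.s. The bounds $vy-\Psi^\eps\le\phi^\eps(u,y)\le y^2/2\eps$ show that $\phi^\eps_y$ is locally bounded in $y$, uniformly in $u>0$, and that $\limsup_{s\downarrow0}\phi^\eps(s,Y_s)\le0$. So Lemma \ref{l:path}\,(3) yields
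\[
vY_u-\Psi^\eps\le\phi^\eps(u,Y_u)\le\int_0^u\phi^\eps_y(r,Y_r)\,dY_r.
\]
It follows that
\[
\Pi^k_u+c\le\Psi^\eps+c+\int_0^u(\phi^\eps_y(r,Y_r)-v)\,dZ_r.
\]
Stop the right side at $\tau$ or when $\Pi^k$ first reaches $-c$. It is then a nonnegative local martingale, which proves \eqref{e:trunc}.

\emph{Case \eqref{e:w2}.} Let $\Psi^k=\Psi$, $u_i=i\tau/k$ and
\[
\Pi^k_{u_i}=\sum_{l=1}^i(v-P_{u_l})(X_{u_l}-X_{u_{l-1}}).
\]
These sums converge to \eqref{e:w2} uniformly in probability \cite[Chapter II]{protter}. Put $J(u,y)=\phi(u,y)-vy+\Psi\ge0$ and
\[
\Xi_i=\Pi^k_{u_{i-1}}+J(u_i,\,Y_{u_{i-1}}+Z_{u_i}-Z_{u_{i-1}}),\qquad 1\le i\le k.
\]
Since $P_{u_i}-v\in\partial J(u_i,Y_{u_i})$, we have $\Xi_i\ge\Pi^k_{u_i}+J(u_i,Y_{u_i})$. The field $J$ and the grid are $\cF_0$-measurable, so (b) gives
\[
\E[\Xi_1\,|\,\cF_0]\le\Psi,\qquad \E[\Xi_{i+1}\,|\,\cF_{u_i}]\le\Pi^k_{u_i}+J(u_i,Y_{u_i})\le\Xi_i.
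\]
Also $\Xi_i\ge\max(\Pi^k_{u_{i-1}},\Pi^k_{u_i})$. Therefore $(\Xi_i+c)\one_{\{\min_{l<i}\Pi^k_{u_l}>-c\}}$ is a nonnegative supermartingale, and \eqref{e:trunc} follows.
\end{proof}

\subsubsection{Profits and covariances}
Call a strategy \emph{inconspicuous} if it is absolutely continuous and $Y$ is an $\cF^m$-Brownian motion. The next lemma does not use Assumption \ref{asm}\,(2).

\begin{lemma}\label{l:cov}\
\begin{enumerate}
\item If $X$ is inconspicuous and $\sup_{u\le\tau}|\fP_u(N,Y)|\in L^2$, then $X$ is $\fP$-admissible and $\E[\Pi_\tau]=\E[vY_\tau]$.
\item If $(\fP,X)$ is an equilibrium with $X$ absolutely continuous, then $Y=\hat Y+\hat X$, where $\hat Y$ is an $\cF^m$-Brownian motion and $\hat X$ is continuous and of finite variation. Moreover, $\E[\Pi_\tau]\le\E[v\hat Y_\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have
\[
\Pi_u=vY_u-vZ_u-\int_0^uP\,dY+\int_0^uP\,dZ,
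\]
and the $dY$-integral is the same in $\cF$ and in $\cF^m$. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities and $\E[\tau]<\infty$, each term has an integrable supremum on $[0,\tau]$. When stopped at $\tau$, the second and fourth terms are $\cF$-martingales and the third is an $\cF^m$-martingale.

(2) By Stricker's theorem $Y$ is an $\cF^m$-semimartingale. It is continuous with $[Y]_u=u$, which gives the decomposition. Let $p$ be the c\`adl\`ag version of $\E[v\,|\,\cF^m_u]$. By rationality $P_u=p_{u-}$ for a.e.\ $u\le\tau$, so
\[
\Pi_u=v\hat Y_u-vZ_u-\int_0^up_-\,d\hat Y+\int_0^up_-\,dZ+\int_0^u(v-p_-)\,d\hat X.
\]
Let $\rho_n$ be the minimum of $\tau$ and the time at which the variation of $\hat X$ reaches $n$. At time $\rho_n$, the last term has mean zero by predictable projection. The three middle terms have mean zero as in (1). Hence $\E[\Pi_{\rho_n}]=\E[v\hat Y_{\rho_n}]$. Admissibility and Fatou's lemma complete the proof.
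\end{proof}

\subsubsection{Rationality and optimality}
Since $\Q^*$ is a plan, $X^*$ is inconspicuous. By Proposition \ref{p:dual}\,(1) and \eqref{e:rule}, almost surely $P^*_u=p_u$ for all $u>0$. Optional sampling at the times $A_t$ gives rationality in calendar time.

By Doob's inequality and Lemma \ref{l:cov}\,(1), $X^*$ is admissible and earns $\cV=\E[\Psi]$. By Lemma \ref{l:upper} it is optimal, and its expected profit given $N$ equals $\Psi$. So $(\fP^*,X^*)$ is an equilibrium, and (1) follows with Lemma \ref{l:path}\,(1). Parts (2) and (3) are the Brownian property of $\beta$ and Proposition \ref{p:dual}\,(2), read in calendar time. For the inequality in (3), apply optional sampling to the nonnegative supermartingale $\lambda$ on the events $\{A_s\ge\eps\}$ and let $\eps\downarrow0$.

\subsubsection{Other equilibria}
Let $(\fP,X)$ be as in (4). By Lemma \ref{l:cov}\,(1), $X^*$ is $\fP$-admissible and earns $\cV$ against $\fP$. Optimality of $X$ and Lemma \ref{l:cov}\,(2) give
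\[
\cV\le\E[\Pi_\tau]\le\E[v\hat Y_\tau]\le\cV,
\]
where the last inequality holds because $(\cF^m,\hat Y)$ is a Brownian extension. Proposition \ref{p:dual}\,(1) therefore applies to this extension, and identifies the price. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Suppose that $(\fP,X)$ is an equilibrium with $\fP$ bounded and $X$ absolutely continuous.

We first construct deviations. Take a space on which the whole path of $W$ is $\cF_0$-measurable. For $n\ge2$ and $0\le i\le n-2$, let the insider trade on $[\frac in,\frac{i+1}n)$ at the rate
\[
\frac{W_{(i+2)/n}-W_{1/n}-Y_u}{(i+1)/n-u},
\]
and let him stop trading at time $1-\frac1n$. On the $i$-th interval, $Y-Y_{i/n}$ is a Brownian bridge to $W_{(i+2)/n}-W_{(i+1)/n}$. It is therefore a Brownian motion independent of $Y_{[0,i/n]}$ and $W_{[0,(i+1)/n]}$ taken together. So the strategy is inconspicuous. By Lemma \ref{l:cov}\,(1), it earns $\E[v(W_1-W_{1/n})]$.

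Let $n\to\infty$ and apply Lemma \ref{l:cov}\,(2) to the equilibrium. We get $\E[v\hat Y_1]\ge\E[vN_1]$. Both $\hat Y_1$ and $N_1$ are standard normal, and $v=f'(N_1)$ for the strictly convex function $f=\log\cosh$. Thus the nonnegative variable
\[
f(\hat Y_1)-f(N_1)-f'(N_1)(\hat Y_1-N_1)
\]
has mean at most $0$, and $\hat Y_1=N_1$ a.s. For $t\in K_0$, it follows that
\[
N_t=\E[N_1\,|\,\cF^N_t]=\E[\hat Y_t\,|\,\cF^N_t].
\]
Since $\E[N_t^2]=t=\E[\hat Y_t^2]$, we conclude that $N_t=\hat Y_t$ a.s. Hence
\begin{equation}\label{e:fv}
N_t-B_t=X_t-\hat X_t\quad\text{a.s., for each }t\in K_0.
\end{equation}

On $K_0$, the process $N-B$ has the law of $\sqrt2$ times a Brownian motion. By the dimension assumption, along a sequence $\delta\downarrow0$ there are $\delta$-separated points $t_0<\dots<t_m$ in $K_0$ with $m\sqrt\delta\to\infty$. The sum of the absolute increments of $N-B$ over these points has mean at least $m\sqrt\delta$ and variance at most $2$. It therefore tends to infinity in probability. By \eqref{e:fv}, it is bounded by the total variation of $X-\hat X$ on $[0,1]$, which is finite. This is a contradiction. \qed

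\end{document}
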